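\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\mx}[1]{\|#1\|_{\max}}

\begin{document}

\title[Robust identifiability from missing edges]{A Few Missing Edges Make Bow-free Linear Structural Equation Models Robustly Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of the edge weights of a bow-free linear structural equation model (LSEM) from an inaccurate covariance matrix. Errors can grow exponentially with the depth of the graph. Sankararaman, Louis and Goyal (2020) exclude this through a diagonal dominance condition, under which each step of the recovery contracts errors. We show that contraction is unnecessary once a small random fraction of the edges is missing. Take any bow-free graph on $n$ vertices, of any degree and depth, and let each weight be zero with probability $\eps$. If the individual steps of the recovery have conditioning at most $K$, then with high probability the whole problem has condition number $n^{O(\log K/\eps)}$. A polynomial-time estimator attains this bound under adversarial noise, without being told which edges are missing. For graphs of bounded degree, randomly perturbing the noise variances removes the assumption on individual steps: bounded variances and weights of polynomial range suffice. Finally, we show that the order of the exponent is optimal, and that the standard recursion can remain unstable even when it is given the correct graph.
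\end{abstract}

\maketitle

\section{Introduction}

A formula for a causal effect is useful only if it tolerates errors in the data. This paper is about when such tolerance is available in large linear structural equation models (LSEMs).

An LSEM is specified by a mixed graph $G=(V,E,F)$ on $n$ vertices whose directed edges $E$ form no cycle. The observed vector $X$ satisfies
\[
X=\Lambda^TX+\eta ,
\]
where $\Lambda_{u,v}=0$ unless $u\to v$ is in $E$. The noise $\eta$ is a centered Gaussian vector with covariance $\Omega$. An off-diagonal entry $\Omega_{u,v}$ vanishes unless the bidirected edge $u\leftrightarrow v$ is in $F$. The task is to recover $\Lambda$ from
\[
\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.
\]
The graph is \emph{bow-free} if no pair of vertices carries both kinds of edge. In that case $\Sigma$ determines $\Lambda$ for almost all parameters \cite{BP02}, and $\Lambda$ can be computed by solving one linear system per vertex \cite{FDD12}. Each system is built from the solutions of earlier ones, so errors may compound along directed paths \cite{SLG19}.

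Sankararaman, Louis and Goyal asked whether identifiable LSEMs are \emph{robustly} identifiable for most parameters \cite[Question 1.1]{SLG19}. In \cite{SLG20} they proved a polynomial bound on the condition number for bow-free graphs of degree $k$, assuming a form of diagonal dominance strong enough for every step to contract errors. They verified this assumption in a random model whose weights are at most $1/(20k(k+1))$ and whose noise correlations tend to zero as $n$ grows. Two of the problems they left open are to relax diagonal dominance and to handle noise together with errors in the graph. The obstacle to the first can be put as follows.

\begin{quote}
\emph{Can a deep bow-free LSEM be identified robustly when the steps of the recovery amplify errors?}
\end{quote}

\xhdr{Our contributions and discussion.}
We show that it can, on every bow-free graph, if each directed edge has weight zero with some fixed probability $\eps>0$. This hypothesis has three readings. It is a distribution on parameters, of the spike-and-slab type. It is a small random perturbation of an arbitrary graph, in the spirit of smoothed analysis \cite{ST04}. It is also a form of misspecification, in which the experimenter has drawn some edges that are not there.

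\begin{enumerate}[leftmargin=*]
\item \emph{Local conditioning implies global conditioning} (Theorem~\ref{thm:main}). Suppose that each step of the recovery, taken alone, has conditioning at most $K$. Then a polynomial-time estimator has condition number $n^{O(\log K/\eps)}$ with high probability. The constant $K$ may be arbitrarily large, and neither degree nor depth is restricted. The estimator also finds the missing edges.
\item \emph{In bounded degree, local conditioning need not be assumed} (Theorem~\ref{thm:random}). If the variances are bounded and the noise variances are randomly perturbed, the condition number is polynomial with high probability. Weights and confounding may both be strong, and some of the linear systems may be nearly singular.
\item \emph{The bound is tight and needs a different estimator} (Theorem~\ref{thm:lower}). The exponent $\log K/\eps$ is optimal up to a constant factor, and for $\eps=0$ the condition number can be exponential. There are also instances covered by Theorem~\ref{thm:main} on which the recursion analyzed in \cite{SLG20} has condition number $2^{\Omega(n^{1/3})}$, even on the correct graph.
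\end{enumerate}

Deleting a few edges need not make a graph shallow, and in the last example it does not. The stability has a different source. An edge of weight zero leaves one equation more than there are unknowns, and that equation measures one linear combination of the errors made so far. An error can grow only by passing through new edges, and each of them exposes it to such a measurement with probability $\eps$. The difficulty is that many error directions grow and mix at once, while a measurement removes only one. We control all of them with a single potential, the sum of the singular values of the Jacobian raised to a small negative power.

Our hypotheses do not contain those of \cite{SLG20}, which require no zeros. The exponent is also large when $\eps$ is small, although Theorem~\ref{thm:lower} shows that this cannot be avoided.

\xhdr{Related work.}
The closest works are \cite{SLG20} and its predecessor \cite{SLG19}, which treats paths and constructs ill-conditioned examples. Condition numbers were introduced to causal identification by Schulman and Srivastava \cite{SS16} for semi-Markovian models, and upper bounds in that setting appear in \cite{GKSS21}. For LSEMs, \cite{DFS11} characterizes the graphs that are identifiable at every parameter value, \cite{DER09} gives an iterative method for maximizing the likelihood, and \cite{MSD26} develops semiparametric inference for half-trek estimators. The guarantees of \cite{YH26} for latent confounders go through the recovery of a confounder-free precision matrix. Misspecified graphs are studied through sensitivity analysis in \cite{CKCPB19} and experimentally in \cite{DZ26}. We know of no earlier polynomial bound for bow-free graphs of unrestricted depth that allows every step to amplify errors.

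Several ideas in the proof have precedents. After linearization, our estimator is a Kalman filter whose observations arrive at random. For a fixed linear system, such a filter can have unbounded expected error covariance \cite{SSFPJS04} and still be bounded in probability \cite{KSM12}. We need an estimate that is uniform in the dimension, for dynamics that depend on the earlier arrivals. That revealing a few random coordinates constrains the others is the theme of pinning lemmas \cite{Mon08}. Finding well-conditioned sets of columns is the subject of restricted invertibility \cite{BT87}. The use of small moments and random diagonal entries to handle nearly singular matrices follows Aizenman and Molchanov \cite{AM93}.

\section{Preliminaries}

\xhdr{Notation.}
We take $V=[n]$ with $n\ge2$, numbered so that $u\to v$ implies $u<v$. The set $\pa(v)$ consists of all parents of $v$ in $G$, including those joined to $v$ by an edge of weight zero. An edge of nonzero weight is \emph{active}. A bow-free graph is \emph{$k$-bow-free} if its directed in-degrees and out-degrees are at most $k$.

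We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mx{\cdot}$ for the largest absolute value of an entry. The submatrix of $A$ with rows $P$ and columns $Q$ is $A_{[P,Q]}$, and $A^+$ is the pseudoinverse. Logarithms are natural, and $t_+=\max(t,0)$.

\begin{definition}[Condition number]
An estimator is a map $\hat\Lambda$ from symmetric matrices to weight matrices. Its condition number at $(\Lambda,\Omega)$ is
\[
\cond(\hat\Lambda):=\sup_{\tilde\Sigma\neq\Sigma}\frac{\mx{\hat\Lambda(\tilde\Sigma)-\Lambda}}{\mx{\tilde\Sigma-\Sigma}}.
\]
\end{definition}

The perturbation may have any size and may depend on the parameters. Suppose that the variances are at most $L$ and the nonzero weights have absolute value at least $1/L$. Then measuring both errors entrywise in relative terms, as in \cite{SLG20}, increases the bound by a factor of at most $L^2$.

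\subsection{Required Background from Prior Work}
Put
\[
T:=(I-\Lambda)^{-1},\qquad M:=(I-\Lambda)^T\Sigma=\Omega T,\qquad A_v:=M_{[\pa(v),\pa(v)]}.
\]
Thus $M_{u,v}=\operatorname{Cov}(\eta_u,X_v)$. The matrix $T$ is upper triangular with unit diagonal, and its $q$-th column depends only on the first $q$ columns of $\Lambda$. For each edge $u\to v$ of $G$ define
\[
f_{uv}(\Lambda',\Sigma'):=\big[(I-\Lambda')^T\Sigma'(I-\Lambda')\big]_{u,v}.
\]
Since $G$ is bow-free, $f_{uv}(\Lambda,\Sigma)=\Omega_{u,v}=0$. We call $f_{uv}=0$, $u\in\pa(v)$, the \emph{equations of $v$}. They involve only the first $v$ columns of $\Lambda'$ and are affine in column $v$.

\begin{definition}[Forward recursion \cite{FDD12,SLG20}]
For $v=1,\dots,n$, solve the equations of $v$ for column $v$, keeping the earlier columns fixed.
\end{definition}

At the true parameters, the derivative of $-f_{uv}$ in the direction $\Delta$ is
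\begin{equation}\label{eq:derivative}
\sum_{p\in\pa(v)}M_{u,p}\Delta_{p,v}+\sum_{q\in\pa(u)}M_{v,q}\Delta_{q,u}.
\end{equation}
Let $J_v$ be the matrix of this linear map with one row for \emph{every} edge into $[v]$ and one column for every \emph{active} edge into $[v]$. Let $J_v^\circ$ be the same matrix with columns added for the inactive edges into $v$. Then
\begin{equation}\label{eq:block}
J_v^\circ=\begin{pmatrix}J_{v-1}&0\\ B_v&A_v\end{pmatrix},
\qquad \|B_v\|\le\max_{u\in\pa(v)}\|M_{[v,\pa(u)]}\| .
\end{equation}
The inequality holds because the rows of $B_v$ have disjoint supports. If $A_1,\dots,A_v$ are invertible, then $J_v^\circ$ and $J_v$ have independent columns. A vertex without parents has $J_v=J_{v-1}$, and we ignore it in statements about $A_v$. Empty matrices have norm and trace zero.

The proofs rest on the following consequence of \eqref{eq:derivative}: \emph{$J_v^\circ$ is determined by $\Omega$ and the first $v-1$ columns of $\Lambda$.} Column $v$ only decides which columns of $J_v^\circ$ are deleted to form $J_v$.

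\section{Inverse Problem with Randomly Missing Edges}\label{sec:main}

\begin{model}\label{mod:main}
Let $G$ be a bow-free graph, let $0<\eps<1$ and $K,L\ge2$, and let $(\Lambda,\Omega)$ be random parameters on $G$. We use three assumptions.
\begin{enumerate}[label=\textbf{(A.\arabic*)},ref=(A.\arabic*)]
\item\label{a:zero} \textbf{Missing edges.} For every edge $u\to v$,
\[
\Pr\big[\Lambda_{u,v}=0\ \big|\ \Omega,\text{ columns }1,\dots,v-1\text{ of }\Lambda\big]\ge\eps .
\]
\item\label{a:local} \textbf{Local conditioning.} For every edge $u\to v$, we have $\|A_v^{-1}\|\le K$ and $\|M_{[v,\pa(u)]}\|\le K$.
\item\label{a:range} \textbf{Bounded range.} Every $\Sigma_{v,v}$ is at most $L$, and every nonzero weight has absolute value in $[1/L,L]$.
\end{enumerate}
\end{model}

\xhdr{Intuition on the assumptions.}
Assumption~\ref{a:zero} holds if an adversary fixes the parameters and each weight is then erased independently with probability $\eps$. It also lets the adversary choose each column after seeing the erasures in that column and in the earlier ones. A uniformly random bow-free graph compatible with the order on $[n]$ is of this kind: given its bidirected part, each remaining pair is a directed edge with probability $1/2$.

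Assumption~\ref{a:local} says that a single step of the forward recursion is stable. It allows every step to multiply the incoming error by $K^2$. Some restriction is needed, because bow-free graphs can have parameter values that are not identifiable at all \cite{DFS11}. The bound $L$ in \ref{a:range} may be any polynomial in $n$.

\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and an estimator $\hat\Lambda$, which depends only on $G$ and $L$ and uses $\operatorname{poly}(n)$ arithmetic operations, with the following property. Assume \ref{a:zero}, and let $0<\delta<1$. Outside an event of probability at most $\delta$, whenever \ref{a:local} and \ref{a:range} hold we have
\[
\cond(\hat\Lambda)\le L^{c}\,(n/\delta)^{c\log K/\eps}.
\]
\end{theorem}

The estimator processes $v=1,\dots,n$ in order. On input $\tilde\Sigma$ it performs three operations at $v$.
\begin{enumerate}[leftmargin=*]
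\item \emph{Predict.} Compute column $v$ by one step of the forward recursion, using the pseudoinverse if the system is singular.
\item \emph{Prune.} Set to zero, permanently, the entries of column $v$ whose absolute value is below $1/(2L)$. Keep their equations.
\item \emph{Correct.} Let $x'$ list the unpruned weights in columns $1,\dots,v$. Let $f$ list the equations of the vertices $1,\dots,v$, and let $\tilde J$ be its Jacobian in these weights at $(x',\tilde\Sigma)$. Take the Gauss--Newton step $x'\leftarrow x'-\tilde J^+f(x',\tilde\Sigma)$.
\end{enumerate}
At the end it clips all weights to $[-L,L]$. The theorem follows from two lemmas.

\begin{lemma}\label{lem:induction}
Assume \ref{a:zero}. The probability that \ref{a:local} holds and $\max_v\|J_v^+\|>(n^3/\delta)^{7\log K/\eps}$ is at most $\delta$.
\end{lemma}

\begin{lemma}\label{lem:estimator}
Assume \ref{a:range}. If $\kappa\ge1$ is an upper bound for $\|A_v^{-1}\|$ and $\|J_v^+\|$ for every $v$, then $\cond(\hat\Lambda)\le(nL)^{O(1)}\kappa^4$.
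\end{lemma}

\xhdr{Proof outline.}
For Lemma~\ref{lem:induction} we follow the potential $\Tr(J_v^TJ_v)^{-\theta}$. We assign a nonnegative mass to each edge into $v$. Appending the equations of $v$ raises the potential by at most $|\pa(v)|$ plus $O(\theta\log K)$ times the total mass. Deleting the column of an edge lowers this bound by the mass of that edge. For $\theta$ of order $\eps/\log K$, the expected decrease cancels the term involving the total mass. For Lemma~\ref{lem:estimator} we show that each correction brings the error back to a fixed level, so that the next pruning is right.

\xhdr{Proof of Theorem~\ref{thm:main}.}
Let $\kappa=(n^3/\delta)^{7\log K/\eps}$, and note that $\kappa\ge K$. Outside the event of Lemma~\ref{lem:induction}, assumptions \ref{a:local} and \ref{a:range} give the hypotheses of Lemma~\ref{lem:estimator}. \qed

\subsection{Proof of Lemma~\ref{lem:induction}}
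Fix $0<\theta<1$. For a matrix $J$ with independent columns, put
\[
\Phi(J):=\Tr\,(J^TJ)^{-\theta},\qquad\text{so that}\qquad \|J^+\|\le\Phi(J)^{1/(2\theta)}.
\]
The main step is a statement about matrices alone.

\begin{lemma}\label{lem:step}
Let $J$ have independent columns, let $A$ be an invertible $d\times d$ matrix, and let $B$ be arbitrary. Define
\[
J^\circ=\begin{pmatrix}J&0\\ B&A\end{pmatrix},\qquad
H=A^{-1}\begin{pmatrix}-B&I\end{pmatrix},\qquad
\ell=1+\log(1+\|H\|^2).
\]
Index the last $d$ columns of $J^\circ$ by $[d]$, and let $Y_1,\dots,Y_d$ be the corresponding diagonal entries of $((J^\circ)^TJ^\circ)^{-1}$. Let $Z\subseteq[d]$ be a random set with $\Pr[i\in Z]\ge\eps$ for every $i$. Let $J^Z$ be $J^\circ$ with the columns in $Z$ deleted. Then
\[
\E\,\Phi(J^Z)\le\Phi(J)+d+\Big[\Big(\theta\ell-\frac\eps2\Big)_+-\frac{\eps\theta}{2d}\Big]\sum_{i=1}^dY_i^\theta .
\]
\end{lemma}

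\begin{proof}
\textbf{Change of coordinates.}
Write a vector in the domain of $J^\circ$ as $(x,y)$ with $y\in\mathbb R^d$. Put $z=(x,Bx+Ay)$, so that $y=Hz$. Define
\[
D=\begin{pmatrix}J^TJ&0\\0&I\end{pmatrix},\quad R=(I+H^TH)^{-1},\quad S=R^{1/2}DR^{1/2},\quad C=S^{-1},\quad Q=HR^{1/2}.
\]
The map $(x,y)\mapsto p:=R^{-1/2}z$ is a linear bijection, and
\begin{equation}\label{eq:coords}
\|J^\circ(x,y)\|^2=p^TSp,\qquad y=Qp,\qquad \|x\|^2+\|y\|^2\le\|z\|^2+\|Hz\|^2=\|p\|^2 .
\end{equation}
Also $Q^TQ=I-R$, so $Q$ is a contraction. Its rows $q_1^T,\dots,q_d^T$ are nonzero because $H$ has rank $d$. By \eqref{eq:coords},
\[
Y_i=\max_{(x,y)\ne0}\frac{y_i^2}{\|J^\circ(x,y)\|^2}=\max_{p\neq0}\frac{(q_i^Tp)^2}{p^TSp}=q_i^TCq_i .
\]
The \emph{mass} of column $i$ is $w_i:=q_i^TC^\theta q_i$. Since $\|q_i\|\le1$, property \ref{p:jensen} of Lemma~\ref{lem:trace} gives
\begin{equation}\label{eq:mass}
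0\le w_i\le\|q_i\|^{2-2\theta}Y_i^\theta\le Y_i^\theta .
\end{equation}
The total mass is $W:=\sum_iw_i=\Tr[(I-R)C^\theta]$.

\medskip\noindent\textbf{Cost of the new block.}
Let $a$ be an eigenvalue of $R$, so that $(1+\|H\|^2)^{-1}\le a\le1$. Using $a\log(1/a)\le1-a$, we get
\[
1-a^\theta\le\theta\log(1/a)\le\theta(1-a)\big(1+\log(1/a)\big)\le\theta\ell(1-a).
\]
Hence $R^\theta\succeq I-\theta\ell(I-R)$. Since $D^{-1}=R^{1/2}CR^{1/2}$, the Araki--Lieb--Thirring inequality \ref{p:alt} yields
\begin{equation}\label{eq:cost}
\Phi(J)+d=\Tr\,(R^{1/2}CR^{1/2})^\theta\ge\Tr[R^\theta C^\theta]\ge\Tr C^\theta-\theta\ell W .
\end{equation}

\medskip\noindent\textbf{First bound on the gain from deletion.}
Let $\mathcal P_Z=\{p:q_i^Tp=0\text{ for all }i\in Z\}$. Let $\Pi_Z$ be the orthogonal projection onto $\mathcal P_Z$, and let $S_Z$ be the compression of $S$ to $\mathcal P_Z$. Our bijection identifies the domain of $J^Z$ with $\mathcal P_Z$. By \eqref{eq:coords}, the Rayleigh quotient of $(J^Z)^TJ^Z$ is at least that of $S_Z$ at corresponding vectors. The min--max principle therefore gives
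\begin{equation}\label{eq:compress}
\Phi(J^Z)\le\Tr S_Z^{-\theta}.
\end{equation}
Let $(p_j)$ be an orthonormal eigenbasis of $S_Z$. By \ref{p:jensen},
\[
\Tr S_Z^{-\theta}=\sum_j(p_j^TSp_j)^{-\theta}\le\sum_jp_j^TS^{-\theta}p_j=\Tr[\Pi_ZC^\theta].
\]
The matrix $\sum_{i\in Z}q_iq_i^T$ lies between $0$ and $I$ and vanishes on $\mathcal P_Z$. It is thus at most $I-\Pi_Z$, and so
\begin{equation}\label{eq:gain1}
\Phi(J^Z)\le\Tr C^\theta-\sum_{i\in Z}w_i,\qquad \E\,\Phi(J^Z)\le\Tr C^\theta-\eps W .
\end{equation}

\medskip\noindent\textbf{Second bound on the gain from deletion.}
Suppose that $i\in Z$, and put $q=q_i/\|q_i\|$. By interlacing, $\Tr S_Z^{-\theta}\le\Tr S_{\{i\}}^{-\theta}$. The inverse of $S_{\{i\}}$, extended by zero on the span of $q$, equals $C-Cqq^TC/(q^TCq)$. Apply \eqref{eq:compress}, then \ref{p:concave}, then \ref{p:jensen}:
\[
\Phi(J^Z)\le\Tr C^\theta-\theta\,\frac{q^TC^{1+\theta}q}{q^TCq}\le\Tr C^\theta-\theta\,(q^TCq)^\theta\le\Tr C^\theta-\theta Y_i^\theta .
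\]
If $i\notin Z$, we still have $\Phi(J^Z)\le\Tr C^\theta$ by \eqref{eq:gain1}. Choosing the index $i$ with the largest $Y_i$, we obtain
\begin{equation}\label{eq:gain2}
\E\,\Phi(J^Z)\le\Tr C^\theta-\frac{\eps\theta}{d}\sum_iY_i^\theta .
\end{equation}

Average \eqref{eq:gain1} and \eqref{eq:gain2}, and bound $\Tr C^\theta$ by \eqref{eq:cost}. This gives
\[
\E\,\Phi(J^Z)\le\Phi(J)+d+\Big(\theta\ell-\frac\eps2\Big)W-\frac{\eps\theta}{2d}\sum_iY_i^\theta ,
\]
and \eqref{eq:mass} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:induction}]
Take $\theta=\eps/(14\log K)$. Let $\mathcal F_v$ be the $\sigma$-field generated by $\Omega$ and the first $v-1$ columns of $\Lambda$. Let $\mathcal E_v$ be the event that the bounds of \ref{a:local} hold for all edges into $[v]$. Both $\mathcal E_v$ and $J_v^\circ$ are $\mathcal F_v$-measurable.

Condition on $\mathcal F_v$, and suppose that $\mathcal E_v$ holds. By \ref{a:zero}, Lemma~\ref{lem:step} applies to \eqref{eq:block} with $Z$ the set of inactive edges into $v$, and then $J^Z=J_v$. We have $1+\|H\|^2\le1+K^2(1+K^2)\le K^5$. Hence $\ell\le7\log K$ and $\theta\ell\le\eps/2$, so the bracket in Lemma~\ref{lem:step} is negative. Since $\mathcal E_v\subseteq\mathcal E_{v-1}$,
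\[
\E\big[\Phi(J_v);\mathcal E_v\big]\le\E\big[\Phi(J_{v-1});\mathcal E_{v-1}\big]+|\pa(v)| .
\]
By induction the left side is at most $|E|\le n^2$. By Markov's inequality and a union bound over $v$, the probability that $\mathcal E_n$ holds and some $\Phi(J_v)$ exceeds $n^3/\delta$ is at most $\delta$. Finally, $1/(2\theta)=7\log K/\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:estimator}}
\begin{proof}
Consider the convex region $\|\Lambda'-\Lambda\|_F\le1$, $\mx{\Sigma'-\Sigma}\le1$, with the norm $\|\cdot\|_F+\mx{\cdot}$. Each $f_{uv}$ is a sum of at most $n^2$ signed monomials of degree at most three. By \ref{a:range}, the first and second derivatives of $(f_{uv})$ on this region have norm at most some $N=(nL)^{O(1)}$, with $N\ge1$. Put
\[
\gamma=\mx{\tilde\Sigma-\Sigma},\qquad \gamma_0=\frac1{200L\kappa^4N^4},\qquad \rho=4\kappa N\gamma,\qquad \rho'=14\kappa^2N^2\gamma .
\]
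If $\gamma>\gamma_0$, clipping bounds the error by $2L\le(2L/\gamma_0)\gamma$, which suffices. Assume that $\gamma\le\gamma_0$. Then
\begin{equation}\label{eq:small}
(\rho')^2\le\gamma,\qquad \rho\le\rho'<\frac1{2L},\qquad N(\rho'+\gamma)\le\frac1{2\kappa}.
\end{equation}
We prove by induction that after vertex $v$, the first $v$ columns have Frobenius error at most $\rho$ and their pruned entries are exactly the inactive edges. There is nothing to prove for $v=0$.

\emph{Predict.} The matrix of the linear system for column $v$ is within $N(\rho+\gamma)$ of $A_v$. By \eqref{eq:small} its inverse has norm at most $2\kappa$. The true column satisfies the system up to a residual of norm at most $N(\rho+\gamma)$. The new column therefore has error at most $2\kappa N(\rho+\gamma)\le10\kappa^2N^2\gamma$, and the first $v$ columns together have error at most $\rho'$.

\emph{Prune.} Since $\rho'<1/(2L)$, assumption \ref{a:range} shows that exactly the inactive edges into $v$ are pruned. This does not increase the error.

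\emph{Correct.} Let $x$ list the true active weights, so that $\|x'-x\|\le\rho'$. We have $\|\tilde J+J_v\|\le N(\rho'+\gamma)\le1/(2\kappa)$. Thus $\tilde J$ has independent columns and $\|\tilde J^+\|\le2\kappa$. Taylor's formula gives
\[
f(x,\tilde\Sigma)=f(x',\tilde\Sigma)+\tilde J(x-x')+r,\qquad \|r\|\le N(\rho')^2 .
\]
Moreover $\|f(x,\tilde\Sigma)\|\le N\gamma$, because $f(x,\Sigma)=0$. The error after the correction is
\[
\big\|x'-\tilde J^+f(x',\tilde\Sigma)-x\big\|=\big\|\tilde J^+\big(r-f(x,\tilde\Sigma)\big)\big\|\le2\kappa N\big((\rho')^2+\gamma\big)\le\rho .
\]
This completes the induction. Clipping does not increase the error, so the output is within $4\kappa N\gamma$ of $\Lambda$.
\end{proof}

\subsection{Consequences}
We record three further conclusions.

\xhdr{Finite samples.} For $s\ge\log(n/\delta)$, the empirical covariance of $s$ samples has entrywise error $O(L\sqrt{\log(n/\delta)/s})$ with probability at least $1-\delta$. Hence, in the setting of Theorem~\ref{thm:main}, $L^{O(1)}(n/\delta)^{O(\log K/\eps)}\tau^{-2}$ samples suffice to find the active edges and to estimate all weights within $\tau\le1$.

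\xhdr{Known zeros.} If the active edges are given, the estimator prunes accordingly, and the lower bound on nonzero weights in \ref{a:range} is not needed.

\xhdr{Graphs with bows.} Bow-freeness was used only to supply equations. For a general acyclic mixed graph, suppose that each $v$ has a set $I_v$ of $|\pa(v)|$ earlier vertices, none joined to $v$ by a bidirected edge. Take $f_{uv}=0$, $u\in I_v$, as the equations of $v$. Put $A_v=M_{[I_v,\pa(v)]}$, and let $u$ range over $I_v$ in \ref{a:local}. Theorem~\ref{thm:main} then holds with the same proof.

\section{Randomly Perturbed Model Parameters}\label{sec:random}

We now remove \ref{a:local} for graphs of bounded degree.

\begin{model}[Generative model]\label{mod:random}
Let $G$ be $k$-bow-free, with any number of bidirected edges. Let $(\Lambda,\Omega^0)$ be random parameters on $G$ satisfying \ref{a:zero}, with $\Omega^0$ positive semidefinite. Put
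\[
\Omega=\Omega^0+\diag(\zeta_1,\dots,\zeta_n),
\]
where the $\zeta_v$ are uniform on $[0,1/K]$, independent of each other and of $(\Lambda,\Omega^0)$. Assume that, almost surely, \ref{a:range} holds and $\Omega_{v,v},\Sigma_{v,v}\le K$ for all $v$.
\end{model}

Here $K\ge2$ is any constant, and increasing it makes the perturbation smaller and the variance bound weaker. One instance takes any correlation matrix $\Omega^0$ compatible with $G$, and independent weights that are zero with probability $\eps$ and otherwise have absolute value in $[n^{-2},0.99/k]$. Larger weights are allowed as long as the variances stay bounded.

\begin{theorem}\label{thm:random}
There is an absolute constant $c$ such that, in Model~\ref{mod:random}, the estimator of Theorem~\ref{thm:main} satisfies
\[
\cond(\hat\Lambda)\le L^c\,(n/\delta)^{c\left(k^2+\frac k\eps\log\frac{kK}{\eps}\right)}
\]
with probability at least $1-\delta$, for every $0<\delta<1$.
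\end{theorem}

\xhdr{Proof outline.}
The largest $\|A_v^{-1}\|$ may be polynomial in $n$, so Theorem~\ref{thm:main} alone gives only a quasi-polynomial bound. We must show that nearly singular steps do not tend to coincide with large errors. As a function of the parents' noise variances, each $Y_i$ in Lemma~\ref{lem:step} is rational of bounded degree. Its small moments therefore cannot concentrate on a rare event, and the negative term of Lemma~\ref{lem:step} pays for the nearly singular steps.

\subsection{Proof of Theorem~\ref{thm:random}}
Fix $v$, and put $P=\pa(v)$ and $d=|P|\ge1$. Let $\mathcal G_v$ be generated by $\Omega^0$, the first $v-1$ columns of $\Lambda$, and the $\zeta_u$ with $u\notin P$. Write $\Pr_v$ and $\E_v$ for probability and expectation given $\mathcal G_v$. Under this conditioning, $\zeta_P$ is uniform on a cube and $J_v^\circ$ is a function of $\zeta_P$. Let $H$, $\ell$ and $Y_i$ be the quantities of Lemma~\ref{lem:step} for \eqref{eq:block}.

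\xhdr{Tail of $\ell$.}
We have
\[
A_v=(\Omega^0T)_{[P,P]}+\diag(\zeta_P)\,T_{[P,P]}.
\]
So $\det A_v$ is affine in each $\zeta_p$, and the coefficient of $\prod_{p\in P}\zeta_p$ is $\det T_{[P,P]}=1$. For fixed numbers $g_0,g_1$ and $s\ge0$, the probability that $|g_1\zeta_p+g_0|<e^{-s}|g_1|/K$ is at most $2e^{-s}$. Applying this to one variable at a time shows that $|\det A_v|\ge(e^{-s}/K)^d$ with probability at least $1-2ke^{-s}$. In particular, all the matrices $A_v$ are almost surely invertible.

By Cauchy--Schwarz, the entries of $M$ have absolute value at most $K$. Since $\|A_v^{-1}\|\le\|A_v\|^{d-1}/|\det A_v|$, it follows that
\begin{equation}\label{eq:tailA}
\Pr\nolimits_v\big[\|A_v^{-1}\|>(kK^2e^s)^k\big]\le2ke^{-s}.
\end{equation}
Also $\|H\|^2\le\|A_v^{-1}\|^2(1+kK^2)$, and therefore
\[
\Pr\nolimits_v\big[\ell>10k\log(kK)+2ks\big]\le2ke^{-s}.
\]
Let $c_0\ge1$ be the constant of Lemma~\ref{lem:holder}, and set
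\[
s_0=\log\frac{64c_0^2k^5}{\eps^2},\qquad \ell_0=10k\log(kK)+2ks_0,\qquad \theta=\min\Big\{\frac{\eps}{2\ell_0},\frac1{16k^2}\Big\}.
\]
Integrating the tail bound gives
\begin{equation}\label{eq:excess}
\E_v\big[(\ell-\ell_0)_+^2\big]\le16k^3e^{-s_0}=\Big(\frac{\eps}{2kc_0}\Big)^2 .
\end{equation}

\xhdr{Degree of $Y_i$.}
The variable $\zeta_p$ enters $M_{u,q}$ only if $u=p$ and $q\ge p$. By \eqref{eq:derivative}, it enters only those rows of $J_v^\circ$ that belong to edges leaving $p$. Hence at most $k^2$ rows depend on $\zeta_P$, and they do so affinely.

By Cramer's rule, $Y_i$ is the ratio of two Gram determinants: that of $J_v^\circ$ without column $i$, and that of $J_v^\circ$. By the Cauchy--Binet formula, both are polynomials in $\zeta_P$ of degree at most $2k^2$. Almost surely neither is the zero polynomial. Since $\theta\le1/(16k^2)$, Lemma~\ref{lem:holder} gives
\[
(\E_vY_i^{2\theta})^{1/2}\le c_0\,\E_vY_i^\theta<\infty .
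\]

\xhdr{The induction.}
Our choice of $\theta$ ensures that $(\theta\ell-\eps/2)_+\le\theta(\ell-\ell_0)_+$. By Cauchy--Schwarz and \eqref{eq:excess},
\begin{equation}\label{eq:pay}
\E_v\Big[\Big(\theta\ell-\frac\eps2\Big)_+Y_i^\theta\Big]\le\frac{\eps\theta}{2k}\,\E_vY_i^\theta\le\frac{\eps\theta}{2d}\,\E_vY_i^\theta .
\end{equation}
Since $\zeta$ is independent of $(\Lambda,\Omega^0)$, each edge into $v$ is inactive with probability at least $\eps$ given $\mathcal G_v$ and $\zeta_P$. Apply Lemma~\ref{lem:step} under this conditioning, and then take $\E_v$. By \eqref{eq:pay}, the last term of that lemma has nonpositive mean. Thus
\[
\E\,\Phi(J_v)\le\E\,\Phi(J_{v-1})+|\pa(v)| ,
\]
and $\E\,\Phi(J_v)\le n^2$ for all $v$.

With probability at least $1-\delta/2$, all $\|J_v^+\|$ are therefore at most $(2n^3/\delta)^{1/(2\theta)}$. By \eqref{eq:tailA}, with probability at least $1-\delta/2$, all $\|A_v^{-1}\|$ are at most $(4k^2K^2n/\delta)^k$. Since $1/\theta=O\big(k^2+\frac k\eps\log\frac{kK}\eps\big)$, the theorem follows from Lemma~\ref{lem:estimator}. \qed

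\section{Lower Bounds}

Call an estimator \emph{locally exact} at $(\Lambda,\Omega)$ if it returns $\Lambda'$ on the exact covariance matrix of all sufficiently close parameters $(\Lambda',\Omega')$ on $G$ with the same active edges. Such an estimator may know the active edges and have unlimited running time.

\begin{theorem}\label{thm:lower}
Fix $K\ge2^{18}$ and $\eps$, and let $n\to\infty$. There are instances as below in which the parameters are fixed, each weight is then erased independently with probability $\eps$, and \ref{a:local} and \ref{a:range} always hold with $L=K$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $0<\eps\le1/2$, on a $1$-bow-free graph, with probability $1-o(1)$ every locally exact estimator has condition number at least $n^{\log K/(40\eps)}$. For $\eps=0$ the bound is $K^{\Omega(n)}$. Both bounds persist when the noise variances are perturbed as in Model~\ref{mod:random}.
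\item For $\eps$ below a positive absolute constant, on a $3$-bow-free graph, with probability $1-o(1)$ the forward recursion on the graph of active edges has condition number $2^{\Omega(n^{1/3})}$.
\end{enumerate}
\end{theorem}

In both parts we choose an active edge $u\to v$ and move the covariance matrix along
\begin{equation}\label{eq:curve}
\Sigma(s)=T^T\big(\Omega+s(e_ue_v^T+e_ve_u^T)\big)T .
\end{equation}
Let $\Lambda(s)$ be the output of the forward recursion on the active edges, and let a dot denote the derivative at $s=0$. With $\Delta=\dot\Lambda$, expression \eqref{eq:derivative} equals $1$ on the chosen edge and $0$ on every other active edge. The entries of $T$ will lie in $[0,4]$, so $\mx{\dot\Sigma}\le32$. We add isolated vertices as needed to reach exactly $n$.

\subsection{Proof of part (a)}
Consider a path $1\to2\to\dots\to3t+2$ in which all nonconsecutive pairs are joined by bidirected edges. Put $\Omega_{i,i}=1+\zeta_i$ for any $\zeta_i\in[0,1/K]$, and $\Omega_{i,j}=-1/4$ when $|i-j|=2$. The other entries are zero, so $\Omega$ is positive definite. Before erasure, the weight $a_i$ of $i-1\to i$ is $1/8$ if $i\equiv1\pmod3$, and $2\sqrt{1-1/K}$ otherwise.

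Any three consecutive weights have product at most $1/2$. Hence $0\le T_{i,j}\le4\cdot2^{-\lfloor(j-i)/3\rfloor}$ for $i\le j$, and the variances are at most $128$. With $a_0=a_1=0$, we have
\[
M_{i,i}=1+\zeta_i-\frac{a_{i-1}a_i}4\in\Big[\frac1K,2\Big],\qquad M_{i+1,i-1}=-\frac14 ,
\]
whatever is erased. This verifies \ref{a:local} and \ref{a:range}.

Suppose that no edge of the path is erased. Then $M_{i,i}\le2/K$ whenever $3$ divides $i$. Choose the edge $1\to2$ in \eqref{eq:curve}. By \eqref{eq:derivative}, $\dot a_2\ge1/2$ and $\dot a_{i+1}=\dot a_i/(4M_{i,i})$ for $i\ge2$. Therefore
\[
\dot a_{3t+2}\ge\tfrac12(K/512)^t\ge\tfrac12K^{t/2}.
\]
For small $s$, the matrix $(I-\Lambda(s))^T\Sigma(s)(I-\Lambda(s))$ is positive definite and vanishes on the directed edges. So $\Sigma(s)$ is the exact covariance matrix of nearby parameters on the same graph, with weights $\Lambda(s)$. Every locally exact estimator thus has condition number at least $K^{t/2}/64$.

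For $\eps=0$, use one path with $t=\lfloor(n-2)/3\rfloor$. For $\eps>0$, use $\lfloor n/(3t+2)\rfloor$ disjoint paths with $t=\lfloor\log n/(16\eps)\rfloor$. Each is intact with probability $(1-\eps)^{3t+1}\ge e^{-8\eps t}\ge n^{-1/2}$. With probability $1-o(1)$ some path is intact, and we perturb only that one. For large $n$ we have $K^{t/2}/64\ge n^{\log K/(40\eps)}$. \qed

\subsection{Proof of part (b)}
Take the grid $\{(i,j)\in\mathbb Z_{\ge0}^2:i+j\le t\}$, and call $i+j$ the level of $(i,j)$. Its edges increase one coordinate by one and have weight $1/K$. Attach to every grid vertex $v$ a path $v''\to v'\to v$ on two new vertices, with both weights equal to $2\sqrt{1-2/K}$.

Give $\Omega$ unit diagonal. Put $\Omega_{v'',v}=-1/4$, and put $\Omega_{q,v}=-1/10$ whenever $q$ is a grandparent of $v$ in the grid. Extend symmetrically, and let these pairs be the bidirected edges. The graph is $3$-bow-free. The off-diagonal entries in a row of $\Omega$ have total absolute value at most $0.85$, so $\Omega$ is positive definite. The entries of $T$ lie in $[0,4]$, and induction on the level bounds every standard deviation by $14$.

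Whatever is erased, for grid parents $p,r$ of $v$ we have
\[
M_{p,r}=\mathbf 1_{p=r}\Big(1-\frac14T_{p'',p}\Big)-\frac1{10}\sum_qT_{q,r},
\]
where $q$ ranges over the grid grandparents of $p$. The last sum lies in $[0,4/K^2]$. Also $M_{p,v'}=M_{v',p}=0$ and $M_{v',v'}=M_{v'',v''}=1$. So every $A_v$ is a diagonal matrix with entries at least $2/K$, minus an entrywise nonnegative matrix of norm at most $1/K^2$. By the Neumann series, $A_v$ and its principal submatrices have entrywise nonnegative inverses of norm at most $K$. The coefficients $M_{v,q}$ in the second sum of \eqref{eq:derivative} equal $-1/10$ for a grid grandparent $q$, equal $-1/4$ for $q=v''$, and vanish otherwise. This verifies \ref{a:local} and \ref{a:range}. By induction on $v$, it also shows that $\dot\Lambda\ge0$ entrywise.

Call a grid vertex \emph{open} if its incoming grid edges and its two attached edges are all active. Vertices are open independently, each with probability at least $1-4\eps$. Oriented site percolation on $\mathbb Z^2$ has critical probability less than one \cite{Dur84}. For small $\eps$, there is therefore an open directed path from the origin to level $t$ with probability bounded away from zero, uniformly in $t$.

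Choose the first edge of this path in \eqref{eq:curve}. Its entry of $\dot\Lambda$ is at least $1$. If $q\to p\to v$ lies on the path, then \eqref{eq:derivative} and the signs found above give
\[
\frac2K\,\dot\Lambda_{p,v}\ge M_{p,p}\dot\Lambda_{p,v}\ge\frac1{10}\dot\Lambda_{q,p}.
\]
The condition number is thus at least $(K/20)^{t-1}/32$. To finish, take $t$ disjoint copies of the construction, with $t=\Theta(n^{1/3})$. With probability $1-o(1)$, one of them contains such a path. \qed

\section{Conclusion}

A positive density of randomly placed zero weights turns local conditioning into polynomial global conditioning on every bow-free graph, provided that the estimator uses the equations of the missing edges. Three questions remain. Does Theorem~\ref{thm:random} have a version whose exponent is independent of the degree, perhaps with all of $\Omega$ perturbed? Do randomly missing \emph{bidirected} edges have the same effect? Our argument does not cover them, because the zeros in row $v$ of $\Omega$ also change $B_v$. Finally, we have dealt with edges that the experimenter includes by mistake. It would be useful to know whether the spare equations can also locate strong edges that were left out.

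\appendix
\section{Technical Lemmas}

\begin{lemma}[Powers of positive matrices]\label{lem:trace}
Let $C$ and $R$ be positive definite, and let $0<\theta<1$.
\begin{enumerate}[label=\textup{\textbf{(P.\arabic*)}},ref=(P.\arabic*)]
\item\label{p:jensen} For a unit vector $q$, we have $q^TC^aq\le(q^TCq)^a$ if $0\le a\le1$. The reverse inequality holds if $a\le0$ or $a\ge1$.
\item\label{p:concave} If $C-U$ is positive semidefinite, then $\Tr\,(C-U)^\theta\le\Tr C^\theta-\theta\Tr[C^{\theta-1}U]$.
\item\label{p:alt} $\Tr[R^\theta C^\theta]\le\Tr\,(R^{1/2}CR^{1/2})^\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property \ref{p:jensen} is Jensen's inequality in an eigenbasis of $C$. Property \ref{p:concave} is the tangent inequality at $C$ for the function $C\mapsto\Tr C^\theta$, which is concave on the positive semidefinite cone \cite{Car10}. Property \ref{p:alt} is the Araki--Lieb--Thirring inequality \cite{Ara90}.
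\end{proof}

\begin{lemma}[Small moments of rational functions]\label{lem:holder}
There is an absolute constant $c_0\ge1$ with the following property. Let $\zeta$ be uniform on a cube, let $g,h$ be nonzero polynomials of degree at most $m$, and put $Y=|g(\zeta)/h(\zeta)|$. If $0<\theta\le1/(8m)$, then
\[
(\E Y^{2\theta})^{1/2}\le c_0\,\E Y^\theta<\infty .
\]
\end{lemma}

\begin{proof}
The claim is invariant under scaling, so assume that $\E|g|^{1/m}=\E|h|^{1/m}=1$. For a polynomial of degree at most $m$ normalized in this way under a log-concave probability measure, the Carbery--Wright inequality \cite[Theorem 8]{CW01} states that $\Pr[|g|^{1/m}\le t]\le c't$ for all $t>0$, with $c'$ absolute.

Integrating, we get $\E|g|^{-1/(2m)}\le c_0$ for an absolute constant $c_0\ge1$. By Jensen's inequality, $\E|g|^a\le c_0$ whenever $|a|\le1/(2m)$, and the same holds for $h$. Cauchy--Schwarz now gives $\E Y^{2\theta}\le c_0$ and $\E Y^{-2\theta}\le c_0$. A second use of Jensen's inequality gives $\E Y^\theta\ge(\E Y^{-2\theta})^{-1/2}\ge c_0^{-1/2}$, and the claim follows.
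\end{proof}

\end{document}
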